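# Short Proofs of the FedChain Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning seeks to train a model on heterogeneous clients in few rounds of communication. Hou, Thekumparampil, Fanti and Oh showed that FedAvg followed by accelerated SGD reaches error $\tilde O(\min\{\Delta,\zeta^2/\mu\}\exp(-R/\sqrt\kappa))$ on strongly convex problems with full participation, and that this is nearly optimal. We give short, self-contained proofs of both statements. The upper bound covers SGD and accelerated SGD, noisy gradients, client sampling, and the general convex and PL cases. All of its convex cases follow from one recursion with a free comparison point. The lower bound follows from reading a sum of squares backwards. Both arguments give bounds at least as strong as the original ones.

## 1 Introduction

In federated learning, $N$ clients and a server solve

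$$\min_x\Big[F(x)=\frac1N\sum_{i=1}^NF_i(x)\Big],$$

where only client $i$ can query $F_i$. The cost is the number $R$ of communication rounds. The difficulty depends on the heterogeneity

$$\zeta^2=\max_i\sup_x\|\nabla F_i(x)-\nabla F(x)\|^2. \tag{1}$$

*Local update methods*, such as FedAvg, profit from small $\zeta$. *Global update methods*, such as SGD and accelerated SGD (ASG), converge quickly in $R$. The FedChain framework of Hou et al. (2022) obtains both advantages by running one after the other.

For example, take $\mu$-strongly convex, $\beta$-smooth clients with $\kappa=\beta/\mu$, initial gap $\Delta$, and full participation. Then FedAvg → ASG has error $\tilde O(\min\{\Delta,\zeta^2/\mu\}\exp(-R/\sqrt\kappa))$. The main result of Hou et al. consists of this rate and its companions (their Theorems 4.1 and 4.2, formally F.1 and F.2), together with a nearly matching lower bound (their Theorem 5.4).

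**Contributions.** We prove every case of these theorems from elementary facts about smooth and convex functions.

- **Upper bound.** The original proof analyzes SGD and ASG separately and imports the convergence theory of multistage AC-SA. For general convex objectives it bounds gradient norms, regularizes a second time for ASG, converts back to function values, and adds a preliminary global phase. We replace these steps with one recursion (Lemma A.1), which compares the iterates either with the optimum or with the warm start. A pointwise inequality replaces the tail estimate for the selection step.
- **Lower bound.** The original proof imports the minimizer, initial gap and residual gap of a quadratic chain. It then estimates heterogeneity coordinate by coordinate and balances four constraints. We give the two ends of the chain equal weight. The residual gap then follows from symmetry, and the heterogeneity bound follows from smoothness. The result improves by a factor of order $\sqrt\kappa$ or $\sqrt R$ in its heterogeneity term.

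We do not treat the variance-reduced variants in their Theorems 4.3 and 4.4.

### 1.1 Related Work

Our treatment of the local phase is that of Hou et al., which was already short. It views a local step as a biased gradient step on $F$, using the descent inequality found in Ajalloeian and Stich (2020).

ASG is the AC-SA method of Ghadimi and Lan (2012, 2013), and Lemma A.1 is a form of their recursion. We derive it by inserting a convex combination into the inequality for a plain gradient step, as in Tseng (2008) and Beck and Teboulle (2009). Constant-parameter stochastic acceleration and exponential averaging appear in Kulunchakov and Mairal (2020). The logarithmic stepsize follows Stich (2019). Using an earlier iterate as the comparison point is familiar from Shamir and Zhang (2013). Our observation is that these tools make the gradient-norm analysis unnecessary.

Quadratic chains go back to Nesterov (2004), and Arjevani and Shamir (2015) divided their links between two clients. Hou et al. use the version of Woodworth et al. (2020) and Woodworth (2021). Our instance adds one boundary term to that version. Its Hessian becomes a multiple of the inverse of the matrix $(q^{|i-j|})$ of Kac, Murdock and Szegő (1953). The symmetry we use is the classical time reversibility of a stationary Gaussian AR(1) process.

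Patel et al. (2024) determined the convex minimax rate when heterogeneity is bounded only at the optimum. For FedAvg alone, Patel et al. (2026) obtain the convex rate $\zeta D/\sqrt R$ as local computation grows, where $D$ is the initial distance to an optimum. This is sharper than the $O(\zeta D)$ warm start that suffices here. The improvements we state are relative to Hou et al.

## 2 Setting

Each round samples $S$ of the $N\ge2$ clients uniformly without replacement. A sampled client makes at most $K$ oracle calls, each with a fresh sample. Gradient and value oracles are unbiased, with variances at most $\sigma^2$ and $\sigma_F^2$.

Every $F_i$ is $\beta$-smooth, (1) holds with $0<\zeta<\infty$, and $|F_i-F|\le\zeta_F$. Let $x^*$ minimize $F$ and put $F^*=F(x^*)$. The initial point satisfies

$$\mathbb EF(\hat x_0)-F^*\le\Delta,\qquad \mathbb E\|\hat x_0-x^*\|^2\le D^2,$$

where $\Delta,D>0$. There are three cases.

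- **Strongly convex:** each $F_i$ is $\mu$-strongly convex, with $\mu>0$.
- **General convex:** each $F_i$ is convex, and we set $\mu=0$.
- **PL condition:** $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$ for all $x$, with $\mu>0$.

Averaging $SK$ calls at one point gives an unbiased estimate of $\nabla F$ or $F$. By Lemma E.2, the respective variances are at most

$$v=\frac{\sigma^2}{SK}+\frac{N-S}{N-1}\frac{\zeta^2}{S},\qquad v_F=\frac{\sigma_F^2}{SK}+\frac{N-S}{N-1}\frac{\zeta_F^2}{S}.$$

We write $g(x)$ for the gradient estimate. The notation $\tilde O$ hides logarithmic factors.

## 3 The FedChain Framework

Put $\Delta_{\rm loc}=\frac32\zeta D$ in the general convex case and $\Delta_{\rm loc}=\zeta^2/\mu$ otherwise. FedChain has three steps.

**1. Local phase.** Run $R_0\ge1$ rounds of FedAvg from $\hat x_0$ to obtain $\hat x_{1/2}$. In each round, every sampled client takes $k=\lfloor\sqrt K\rfloor$ steps with minibatch size $k$ and stepsize $1/\beta$. The server averages the resulting points.

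As in Hou et al., this phase samples one client per round in the PL case. In the general convex case it uses the objectives $F_i+\frac\lambda2\|x-\hat x_0\|^2$, with $\lambda=\zeta/D$ and stepsize $1/(\beta+\lambda)$.

**2. Selection.** Choose $\hat x_1\in\{\hat x_0,\hat x_{1/2}\}$ by either of the two rules of Hou et al.

- The *empirical rule* takes the point with the smaller estimated value, using fresh samples. Set $\varepsilon=2\sqrt{v_F}$.
- The *a priori rule* takes $\hat x_{1/2}$ exactly when $\Delta_{\rm loc}<\Delta$. Set $\varepsilon=0$.

Their formal theorems use the first rule. Their statements without $\zeta_F$ use the second.

**3. Global phase.** Run $T\ge1$ rounds of SGD or ASG from $x_0=z_0=\hat x_1$ to obtain $\hat x_2$. An ASG step has parameters $\alpha\in(0,1]$ and $a>0$ with $a\ge\mu$. It maps $(x,z)$ to $(x^+,z^+)$ by

$$
\begin{aligned}
y&=(1-\alpha)x+\alpha w,& w&=\tfrac{\alpha\mu}{a}y+\big(1-\tfrac{\alpha\mu}{a}\big)z,\\
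z^+&=w-\tfrac\alpha a\,g(y),& x^+&=(1-\alpha)x+\alpha z^+.
\end{aligned}\tag{2}
$$

This is AC-SA, with its parameter $\gamma$ written as $a-\mu$. For $\alpha<1$, the first line determines $y$ and $w$ uniquely. For $\alpha=1$ we take $y=w=z$, and (2) becomes SGD with stepsize $1/a$.

## 4 Convergence of FedChain

**Theorem 4.1 (FedAvg → SGD and FedAvg → ASG).** *Let $p=1$ for SGD and $p=2$ for ASG, and put $\delta=\min\{\Delta,\Delta_{\rm loc}\}+\varepsilon$. Let $K$ satisfy the finite threshold (7). With the parameters and outputs specified in Appendix A, the following hold.*

- ***Strongly convex:***
$$\mathbb EF(\hat x_2)-F^*\le2\delta\exp(-T/\kappa^{1/p})+\tilde O\Big(\frac v{\mu T}\Big).$$
- ***General convex:***
$$\mathbb EF(\hat x_2)-F^*\le\min\Big\{\delta,\frac{16\beta D^2}{T^p}\Big\}+17D\sqrt{\frac vT}.$$
*For SGD the error is also at most $5\beta D^2$.*
- ***PL condition (SGD):***
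$$\mathbb EF(\hat x_2)-F^*\le2\delta\exp(-T/\kappa)+\tilde O\Big(\frac{\kappa v}{\mu T}\Big).$$

The proof is in Appendices A–C.

To recover the statements of Hou et al., take $R_0=T=R/2$ and note that $\frac{N-S}{N-1}\le2(1-S/N)$. The terms containing $\sigma$ and $\sigma_F$ are absorbed once $K$ is large enough. This gives their strongly convex and PL rates, in which the constant in the exponent is suppressed. One local round, one selection round and $T=R-2$ give the exponent $-R/\kappa^{1/p}$ literally.

Their general convex rates follow from $\min\{s,t\}\le\sqrt{st}$, which gives

$$\min\Big\{\delta,\frac{16\beta D^2}{T^p}\Big\}=O\bigg(\min\Big\{\frac{\beta D^2}{T^p},\sqrt{\frac{\beta\zeta D^3}{T^p}}\Big\}+\sqrt{\frac{\varepsilon\beta D^2}{T^p}}\bigg).$$

The term $D\sqrt{v/T}$ already occurs in their ASG bound. For SGD, its minimum with $\beta D^2$ is at most $\sqrt{\beta D^3}\,(v/T)^{1/4}$, which is their noise and sampling term.

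Our global-phase parameters are simpler than the original ones, and ASG needs no restarts. Appendix F shows that the same recursion also handles the original choices.

## 5 Lower Bounds

In this section there are two clients, both participate, gradients are exact, and the initial point is $0$.

**Definition 5.1.** An algorithm is *distributed zero-respecting* if each query is supported in the union of the supports of the gradients available to the querying client. These are its own earlier gradients and all gradients from earlier rounds. The output obeys the same rule, with all gradients from the $R$ rounds available.

**Definition 5.2** (Hou et al.). Let $x_i^*$ minimize $F_i$. A problem is *$(\zeta,c)$-heterogeneous* if $\|\nabla F_i(x)-\nabla F(x)\|\le\zeta$ for both clients whenever

$$\|x-x^*\|^2\le\tfrac c2\big(\|x^*\|^2+\|x_1^*\|^2+\|x_2^*\|^2\big).$$

As in the original lower bound, this localized condition replaces (1).

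**Theorem 5.3.** *Let $R\ge1$, $c\ge1$ and $\beta,\zeta>0$. In each case below, there is a $(\zeta,c)$-heterogeneous pair of $\beta$-smooth quadratics on which every distributed zero-respecting algorithm, for every $K$, returns a point $\hat x$ satisfying the stated bound.*

- ***Strongly convex:*** *Given $0<\mu<\beta$ and $\Delta>0$, the clients are $\mu$-strongly convex, $F(0)-F^*\le\Delta$, and*
$$F(\hat x)-F^*\ge\min\Big\{\Delta,\frac{\zeta^2}{50c\kappa\beta}\Big\}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2R}.$$
- ***General convex:*** *Given $D>0$, the clients are convex, $\|x^*\|=D$, and*
$$F(\hat x)-F^*\ge\frac1{140R^2}\min\Big\{\beta D^2,\frac{\zeta D}{5\sqrt c}\Big\}.$$

The proof is in Appendix D. Strong convexity implies the PL condition, so the first bound also holds for that class.

The original proof assumes $c\ge1$ and, in the strongly convex case, $\kappa\ge9$. It obtains the factor $e^{-18R/\sqrt\kappa}$. In that range our factor is at least $e^{-4R/(\sqrt\kappa-1)}\ge e^{-6R/\sqrt\kappa}$. The original heterogeneity terms are $\zeta^2/(c\kappa^{3/2}\beta)$ and $\zeta D/(\sqrt c\,R^{5/2})$. Thus Theorem 5.3 implies their Theorem 5.4. Their hypothesis that the algorithm conserves distance is not needed.

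# Appendices

## A Proofs for Global Update Methods

We prove the bounds of Theorem 4.1 assuming

$$\mathbb EF(\hat x_1)-F^*\le\delta,\quad\text{and, in the general convex case,}\quad\mathbb E\|\hat x_1-x^*\|^2\le8D^2.\tag{3}$$

Appendix C verifies (3). For a comparison point $u$ determined before the global phase, write

$$f_r=\mathbb E[F(x_r)-F(u)],\qquad d_r=\tfrac12\mathbb E\|z_r-u\|^2.$$

**Lemma A.1.** *Let $F$ be $\mu$-strongly convex with $\mu\ge0$. If step $r$ of (2) has $\alpha^2/a\le1/\beta$, then*

$$f_r+a\,d_r\le(1-\alpha)f_{r-1}+(a-\alpha\mu)\,d_{r-1}+\frac{\alpha^2}{a}v.\tag{4}$$

*Proof.* Condition on the past and put $\eta=\alpha^2/a$, so that $x^+=y-\eta g(y)$. Let $\bar u=(1-\alpha)x+\alpha u$. Expand $\frac1{2\eta}\mathbb E\|x^+-\bar u\|^2$ and add the descent inequality (Lemma E.1 with $b=0$). The terms in $\|\nabla F(y)\|^2$ cancel, leaving

$$\mathbb E\Big[F(x^+)+\frac{\|x^+-\bar u\|^2}{2\eta}\Big]\le F(y)+\langle\nabla F(y),\bar u-y\rangle+\frac{\|y-\bar u\|^2}{2\eta}+\eta v.$$

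Since $x^+-\bar u=\alpha(z^+-u)$, the distance term on the left is $\frac a2\|z^+-u\|^2$. By strong convexity,

$$F(y)+\langle\nabla F(y),\bar u-y\rangle\le(1-\alpha)F(x)+\alpha F(u)-\tfrac{\alpha\mu}2\|y-u\|^2.$$

Since $y-\bar u=\alpha(w-u)$, convexity of the squared norm gives

$$\frac{\|y-\bar u\|^2}{2\eta}=\tfrac a2\|w-u\|^2\le\tfrac{\alpha\mu}2\|y-u\|^2+\tfrac{a-\alpha\mu}2\|z-u\|^2.$$

Substitute these bounds, subtract $F(u)$, and take expectations. ∎

### A.1 Strongly convex and PL functions

Take $u=x^*$, so that $f_0\le\delta$. Fix $0<h\le\kappa^{-1/p}$.

**ASG.** Use $\alpha=h$ and $a=\mu$, and return $x_T$. Then (4) reads

$$f_r+\mu d_r\le(1-h)(f_{r-1}+\mu d_{r-1})+h^2v/\mu.\tag{5}$$

Strong convexity gives $\mu d_0\le f_0$. Hence the error is at most $2\delta e^{-hT}+hv/\mu$.

**SGD.** Use $\alpha=1$ and $a=\mu/h$. Return $\bar x_T$, where $\bar x_0=x_0$ and $\bar x_r=(1-h)\bar x_{r-1}+hx_r$. Define $\bar f_r$ from the $f_r$ by the same averaging. Multiplying (4) by $h$ and adding $(1-h)\bar f_{r-1}$ gives (5) with $\bar f$ in place of $f$. Jensen's inequality then gives the same error bound.

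**SGD under PL.** Use stepsize $h/\mu$ and return $x_T$. Lemma E.1 with $b=0$ bounds the error by $\delta e^{-hT}+h\kappa v/(2\mu)$.

All three errors are at most $2\delta e^{-hT}+hV$, where $V=v/\mu$ in the first two cases and $V=\kappa v/\mu$ in the third. Choose

$$h=\min\{\kappa^{-1/p},\Lambda/T\},\qquad\Lambda=\log(e+\delta T/V).$$

The error is then at most $2\delta\exp(-T/\kappa^{1/p})+3\Lambda V/T$. If $V=0$, take $h=\kappa^{-1/p}$ and omit the last term. ∎

### A.2 General convex functions

Fix $0<\eta\le1/\beta$.

**SGD.** Use $\alpha=1$ and $a=1/\eta$, and return the mean of $x_1,\dots,x_T$. Then (4) reads

$$f_r+d_r/\eta\le d_{r-1}/\eta+\eta v.$$

**ASG.** In step $r$, use $\alpha=2/(r+1)$ and $a=4/(\eta r(r+1))$. Return $x_T$. Multiplying (4) by $r(r+1)$ gives

$$r(r+1)f_r+4d_r/\eta\le(r-1)rf_{r-1}+4d_{r-1}/\eta+\eta vr^2.$$

Both inequalities telescope. Using Jensen's inequality for SGD, we obtain in either case

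$$\mathbb E[F(\hat x_2)-F(u)]\le\frac{4d_0}{\eta T^p}+\eta vT^{p-1}.\tag{6}$$

Choose $\eta=\min\{1/\beta,\ D/\sqrt{vT^{2p-1}}\}$ and put $B=D\sqrt{v/T}$. The last term of (6) is at most $B$. Now apply (6) twice.

- For $u=\hat x_1$ we have $d_0=0$, so the error is at most $\delta+B$.
- For $u=x^*$ we have $d_0\le4D^2$, so the error is at most $16\beta D^2/T^p+17B$.

Finally, take $u=x^*$ in the SGD recursion. Dropping $f_r\ge0$ gives $d_r\le4D^2+\eta^2vT\le5D^2$. Smoothness gives $f_r\le\beta d_r\le5\beta D^2$, and this bound passes to the mean iterate. ∎

## B Proofs for Local Update Methods

Let $G$ be the average objective of the local phase, with minimum $G^*$. In the general convex case, $G=F+\frac\lambda2\|x-\hat x_0\|^2$ and we set $(L,m)=(\beta+\lambda,\lambda)$. Otherwise $G=F$ and $(L,m)=(\beta,\mu)$. In every case $G$ is $L$-smooth and $m$-PL.

**Lemma B.1.** *We have $\mathbb E[G(\hat x_{1/2})-G^*]\le\zeta^2/m$ whenever*

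$$k=\lfloor\sqrt K\rfloor\ge\max\Big\{1,\ \frac{2\sigma^2}{\zeta^2},\ \frac L{mR_0}\log\frac{4m\Delta}{\zeta^2}\Big\}.\tag{7}$$

*Proof.* A client's minibatch gradient estimates $\nabla G$ with bias at most $\zeta$ and variance at most $\sigma^2/k$. Thus the recursion of Lemma E.1 applies to every local step. Server averaging does not increase the mean value of $G$, because either $G$ is convex or only one client is sampled.

The expected initial gap is at most $\Delta$, since $G\ge F$ with equality at $\hat x_0$. Therefore

$$\mathbb E[G(\hat x_{1/2})-G^*]\le\Delta e^{-kR_0m/L}+\frac{\zeta^2+\sigma^2/k}{2m}\le\frac{\zeta^2}m.\qquad∎$$

## C Proofs for FedChain

*Proof of Theorem 4.1.* It remains to verify (3). In the strongly convex and PL cases, Lemma B.1 says that $\mathbb EF(\hat x_{1/2})-F^*\le\Delta_{\rm loc}$. In the general convex case, combining it with $G^*\le G(x^*)$ gives

$$\mathbb E[F(\hat x_{1/2})-F^*]+\frac\lambda2\mathbb E\|\hat x_{1/2}-\hat x_0\|^2\le\frac\lambda2D^2+\frac{\zeta^2}\lambda=\frac32\zeta D.$$

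Both terms on the left are nonnegative. Hence the gap is again at most $\Delta_{\rm loc}$, and $\mathbb E\|\hat x_{1/2}-\hat x_0\|^2\le3D^2$. Whichever point is selected,

$$\mathbb E\|\hat x_1-x^*\|^2\le2\mathbb E\|\hat x_0-x^*\|^2+2\mathbb E\|\hat x_{1/2}-\hat x_0\|^2\le8D^2.$$

This proves (3) for the a priori rule. For the empirical rule, let $\hat F$ be the value estimate. Each candidate $u$ satisfies $\hat F(\hat x_1)\le\hat F(u)$, so

$$F(\hat x_1)\le F(u)+|(\hat F-F)(\hat x_0)|+|(\hat F-F)(\hat x_{1/2})|.$$

The last two terms have total expectation at most $2\sqrt{v_F}=\varepsilon$. This proves (3). ∎

## D Lower Bound

Fix $0<\mu<\beta$ and a scale $s>0$. We work in $\mathbb R^{R+1}$, where $x_j$ and $y_j$ now denote coordinates. Put

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\ell=\frac\mu{(1-q)^2}=\frac\beta{(1+q)^2}.$$

### D.1 The instance

Define the terms

$$
\begin{aligned}
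t_0&=q(1-q)x_1^2-2(1-q^2)sx_1,\\
t_j&=q(x_{j+1}-x_j)^2\qquad(1\le j\le R),\\
t_{R+1}&=q(1-q)x_{R+1}^2,
\end{aligned}
$$

and assign them alternately to the clients:

$$F_1=\frac\mu2\|x\|^2+\ell\sum_{j\text{ even}}t_j,\qquad F_2=\frac\mu2\|x\|^2+\ell\sum_{j\text{ odd}}t_j.$$

Each $t_j$ is convex and $4q$-smooth, and terms of equal parity involve disjoint coordinates. So both clients are $\mu$-strongly convex and have smoothness $\mu+4q\ell=\beta$.

Let $E_j=\operatorname{span}(e_1,\dots,e_j)$ and $E_0=\{0\}$. If a client does not hold $t_j$, its gradient maps $E_j$ into $E_j$. Suppose that all gradients before round $r$ lie in $E_{r-1}$. Each client lacks $t_{r-1}$ or $t_r$, so its queries and gradients in round $r$ stay in $E_{r-1}$ or $E_r$, respectively. By induction, the output satisfies $\hat x_{R+1}=0$.

### D.2 Suboptimality after $R$ rounds

Consider the quadratic form

$$
\begin{aligned}
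Q(y)&=(1-q)^2\|y\|^2+q\sum_{j=1}^R(y_{j+1}-y_j)^2+q(1-q)(y_1^2+y_{R+1}^2)\\
&=(1-q^2)y_1^2+\sum_{j=1}^R(y_{j+1}-qy_j)^2.
\end{aligned}
$$

The two expressions agree. In each, the end squares have coefficient $1$, the interior squares have coefficient $1+q^2$, and each $y_jy_{j+1}$ has coefficient $-2q$.

The first expression shows that $F(x)=\frac\ell2[Q(x)-2(1-q^2)sx_1]$. Completing the first square in the second expression gives

$$x^*=s(1,q,\dots,q^R),\qquad F(x)-F^*=\frac\ell2Q(x-x^*),\qquad F(0)-F^*=\frac\ell2(1-q^2)s^2.$$

The second expression also gives $Q(y)\ge(1-q^2)y_1^2$. The first is invariant under reversing the coordinates, so $Q(y)\ge(1-q^2)y_{R+1}^2$ as well. The last coordinate of $\hat x-x^*$ is $-sq^R$. Hence

$$F(\hat x)-F^*\ge q^{2R}\big(F(0)-F^*\big)\ge q^{2R}\,\frac\mu2\|x^*\|^2.\tag{8}$$

### D.3 Heterogeneity

The minimizer of $F_2$ is $0$. The part of $F_1$ involving $x_1$ is $\ell(1-q^2)(\frac12x_1^2-2sx_1)$, and the rest is minimized at $0$. So the minimizer of $F_1$ is $2se_1$, whose norm is at most $2\|x^*\|$.

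The ball in Definition 5.2 therefore has radius at most $\sqrt{5c/2}\,\|x^*\|\le2\sqrt c\,\|x^*\|$. On this ball, smoothness gives

$$\|\nabla F_2(x)-\nabla F(x)\|\le\beta\|x\|+\beta\|x-x^*\|\le5\sqrt c\,\beta\|x^*\|.\tag{9}$$

The same bound holds for $F_1$, because $F_1-F=F-F_2$.

### D.4 Proof of Theorem 5.3

**Strongly convex case.** Choose the largest $s$ for which $F(0)-F^*\le\Delta$ and $5\sqrt c\,\beta\|x^*\|\le\zeta$. By (9), the instance is $(\zeta,c)$-heterogeneous. One of the two constraints is tight, so (8) gives the claim.

**General convex case.** Use the construction with smoothness $\beta'=\min\{\beta,\zeta/(5\sqrt c\,D)\}$ and strong convexity $\beta'/(2R+1)^2$. Choose $s$ so that $\|x^*\|=D$. Again (9) gives the required heterogeneity. Now $q=R/(R+1)$, so $q^{2R}\ge e^{-2}$, and (8) yields

$$F(\hat x)-F^*\ge\frac{\beta'D^2}{2e^2(2R+1)^2}\ge\frac{\beta'D^2}{140R^2}.\qquad∎$$

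## E Technical Lemmas

**Lemma E.1 (Descent).** *Let $G$ be $L$-smooth and $0<\eta\le1/L$. Suppose that $\|\mathbb Eg-\nabla G(y)\|\le b$ and $\mathbb E\|g-\mathbb Eg\|^2\le\nu$. Then*

$$\mathbb EG(y-\eta g)\le G(y)-\frac\eta2\|\nabla G(y)\|^2+\frac\eta2(b^2+L\eta\nu).$$

*If $G$ is also $m$-PL, the expected gaps $\Delta_n$ along a sequence of such steps satisfy*

$$\Delta_n\le(1-\eta m)\Delta_{n-1}+\frac\eta2(b^2+L\eta\nu),\qquad\text{hence}\qquad\Delta_n\le e^{-\eta mn}\Delta_0+\frac{b^2+L\eta\nu}{2m}.$$

*Proof.* Put $\bar g=\mathbb Eg$. By smoothness,

$$\mathbb EG(y-\eta g)\le G(y)-\eta\langle\nabla G(y),\bar g\rangle+\frac{L\eta^2}2(\|\bar g\|^2+\nu).$$

Use $L\eta\le1$ and the identity $\|\bar g\|^2-2\langle\nabla G(y),\bar g\rangle=\|\bar g-\nabla G(y)\|^2-\|\nabla G(y)\|^2$. The remaining claims follow from the PL inequality and a geometric sum. ∎

**Lemma E.2 (Sampling).** *The estimates in Section 2 have variances at most $v$ and $v_F$.*

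*Proof.* The vectors $b_i=\nabla F_i(x)-\nabla F(x)$ sum to zero. Hence a uniformly sampled pair of distinct clients satisfies $\mathbb E\langle b_i,b_j\rangle=-\mathbb E\|b_i\|^2/(N-1)$. The mean over $S$ clients therefore has second moment at most $(1-\frac{S-1}{N-1})\zeta^2/S$.

Given the clients, the oracle errors are centered and independent, so they add at most $\sigma^2/(SK)$. The proof for function values is identical. ∎

## F The Original Parameter Choices

This appendix is not needed for Theorem 4.1. It checks that (4) also gives the rates of Hou et al. under their own global-phase tunings. In the PL case their stepsize is ours, up to the form of the logarithm.

**Strongly convex SGD.** They use a stepsize of the same form, assume $T\ge\kappa$, and weight $x_0,\dots,x_T$ proportionally to $(1-h)^{-r}$. Since $hT\ge1$, each normalized weight is at most $(1-e^{-1})^{-1}<2$ times the corresponding weight in $\bar x_T$. As $f_r\ge0$, our bound at most doubles.

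**Strongly convex ASG.** They restart in stages $j=1,2,\dots$ of length

$$n=\big\lceil\max\{8\sqrt\kappa,\ 2^{j+8}v/(3\mu\delta)\}\big\rceil.$$

At this length their parameter $\phi_j$ equals $2\beta$. Thus step $r$ of a stage has $\alpha=2/(r+1)$ and $a=\mu+8\beta/(r(r+1))$. By (4) with $u=x^*$, the quantity $r(r+1)(f_r+\mu d_r)+8\beta d_r$ grows by at most $4v/\mu$ per step. Hence

$$f_n\le\frac{8\kappa f_0}{n^2}+\frac{4v}{\mu n}\le\frac{f_0}8+\frac3{64}2^{-j}\delta.$$

By induction, the gap after $j$ stages is at most $2^{-j}\delta$. These stages take $O(j\sqrt\kappa+2^jv/(\mu\delta))$ rounds. So the last stage completed within $T$ rounds has error $O(\delta e^{-\Omega(T/\sqrt\kappa)}+v/(\mu T))$.

**General convex functions.** By (3) and smoothness, we may take $\delta\le4\beta D^2$. Put

$$\tau=\max\big\{\Gamma\beta/T^p,\ \sqrt{\beta v/(\delta T)}\big\}.$$

For SGD they use $\Gamma=1$ and stepsize $\eta=1/(\tau T)$. For ASG they run the restarted method on $F+\frac\tau2\|x-\hat x_1\|^2$ with $\Gamma=C\log^2(e^2+T^2)$. We take the absolute constant $C$ large enough that the exponential factor above is $O(T^{-2})$.

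By (6) for SGD, and by the restart bound for ASG,

$$\mathbb E[F(\hat x_2)-F(u)]\le O\big(\tau d_0+v/(\tau T)+\delta/T^2\big).$$

Take $u=\hat x_1$ and $u=x^*$ as before. With $B=D\sqrt{v/T}$, the inequality $\delta\le4\beta D^2$ gives

$$\frac v{\tau T}\le2B,\qquad\frac\delta{T^2}\le\min\Big\{\delta,\frac{4\beta D^2}{T^p}\Big\},\qquad\min\Big\{\delta,D^2\sqrt{\frac{\beta v}{\delta T}}\Big\}\le\sqrt{2\beta D^2B}.$$

The error is therefore $\tilde O\big(\min\{\delta,\beta D^2/T^p\}+B+\sqrt{\beta D^2B}\big)$. For SGD we have $\eta^2vT\le4D^2$, so the argument of Appendix A.2 also bounds the error by $O(\beta D^2)$. The comparison in Section 4 now gives the original rates. ∎
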